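# The slowest possible forgetting: information and entropy production in lattices of cooperative synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information a $d$-dimensional lattice ($d\ge2$) of noisy, locally cooperating $K$-state synapses can hold, for how long, and at what energy cost. All single-synapse transition rates lie between $e^{-J}$ and $1$. For any such rates, holding $\rho$ nats per synapse requires a message-averaged entropy production rate of at least $\exp(-CJ\rho^{-(d-1)})$ per synapse. With fixed rates obeying detailed balance, at most $C(J/\ln t)^{1/(d-1)}$ nats per synapse therefore survive until time $t$.

Our main result is that one fixed medium reaches this limit on all time scales, with no logarithmic loss. For a suitable $K=K(d)$ we construct a finite-range, spatially inhomogeneous energy function. At any sufficiently low fixed temperature, its capacity per synapse in the large-volume limit is of order $(\ln t)^{-1/(d-1)}$ for every $t\ge2$. The encoding depends on $t$, but the medium does not. If the medium may also depend on $t$ and $J$, the dependence on $J$ is attained too. For this $K$, small $\rho$ and large $J$, the entropy production bound is then optimal up to the constant $C$.

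> *"In the practical use of our intellect, forgetting is as important a function as recollecting."*
> William James (1890)

## 1. Introduction: How slowly can a noisy medium forget?

A memory kept in synapses is a non-equilibrium state, and noise erodes it. Karbowski [1] analyzed this erosion with stochastic thermodynamics. In his bistable model the stored information decays exponentially, and its rate of loss equals the entropy production rate. He then considered multi-state synapses whose transitions depend on their neighbors [1,2]. He pointed out that such cooperativity can stabilize memory, and suggested that the rate of gaining information and its energy cost are generally proportional.

This raises a question about limits. How much can local cooperativity slow down forgetting, and how little dissipation can accompany a given amount of information? On a line the gain is small, since homogeneous reversible spin chains relax exponentially fast [3]. We answer the question for sheets and volumes, with the interactions chosen freely. The slowest decay of capacity is $(\ln t)^{-1/(d-1)}$, and a single medium realizes it at all times.

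The capacity of a spin system at time $t$ was introduced by Goldfeld, Bresler and Polyanskiy for the Ising model [4]. An Ising block of side $\ell$ keeps one bit for a time exponential in $\ell^{d-1}$, which gives only $(\ln t)^{-d/(d-1)}$ bits per site. Local codes can hold about $\ell^{d-1}$ bits in such a block [5,6], even with an optimal energy barrier [7]. An energy barrier, however, need not give thermal stability [8].

The closest results are recent. Douglas and Mghirbi [9] describe earlier work (their Ref. 15, for which we rely on their summary) that bounds passive classical storage and gives engineered Hamiltonians with log-lifetime $\ell^{d-1}$ up to logarithmic factors. Quantum counterparts, also optimal up to logarithms, were obtained by Yuan [10] after the three-dimensional memory of [11]. The passive upper bound below combines the cutting argument of [5] with standard mixing estimates [12], and we do not claim its exponent as new. Our contributions are to remove the logarithmic losses, to cover all time scales with one Hamiltonian, and to give a sharp inequality for entropy production under arbitrary driving.

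Media tuned to different times would have to share the volume, so placing them side by side does not directly give such a result. We instead let all time scales use the same sites. Information is written into sparse defects, which cost energy but cannot be removed without first creating many more. The same mechanism produces metastable states in codes on expander graphs [13]. We also borrow checksums for linear computations [14], the removal of isolated errors scale by scale [15,16], the multiscale counting of Fröhlich and Spencer [17], and restricted ensembles [18].

Section 2 defines the model and states the results. Section 3 proves the bounds that hold for every medium. Section 4 constructs the optimal medium, Section 5 controls its thermal fluctuations, and Section 6 stores information in it. Two calculations are placed in the Appendices.

## 2. Cooperative synapses on a lattice.

### *Stochastic dynamics.*

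Synapses occupy the $N$ sites of a cube $\Lambda=\{1,\dots,N^{1/d}\}^d$, with $d\ge2$. Distances are measured in the maximum norm. Each synapse has $K$ states, and $s\sim s'$ means that two configurations differ at exactly one site. The distribution of the state $X_t$ obeys

$$\dot P(s)=\sum_{s'\sim s}\big[w_{ss'}P(s')-w_{s's}P(s)\big],\qquad e^{-J}\le w_{s's}\le1, \tag{1}$$

where $J\ge1$. The rate $w_{s's}$ of the jump from $s$ to $s'$ depends only on the new state and on the states within distance $R$ of the changing site. It may vary with the site and with time. We call the medium *passive* if the rates are constant in time and satisfy detailed balance.

### *Information and entropy production.*

The entropy production rate is

$$\dot S_{pr}(P)=\frac12\sum_{s\sim s'}\big[w_{s's}P(s)-w_{ss'}P(s')\big]\ln\frac{w_{s's}P(s)}{w_{ss'}P(s')}. \tag{2}$$

A random message $M$ selects the initial distribution, while the rates do not depend on $M$. We write $\langle\dot S_{pr}\rangle$ for (2) evaluated on the distribution of $X_t$ given the message, and averaged over messages. The *capacity* at time $t$ is

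$$\mathcal I_\Lambda(t)=\max I(X_0;X_t),$$

the maximum being over initial distributions. It is nonincreasing in $t$, and it bounds $I(M;X_t)$.

### *Main results.*

**Theorem 1.** *There is $C=C(d,K,R)$ with the following property. For any rates (1), at any instant at which $I(M;X_t)=\rho N>0$,*

$$\langle\dot S_{pr}\rangle\ge N\exp\big(-CJ\rho^{-(d-1)}\big). \tag{3}$$

*For every passive medium and every $t\ge2$,*

$$\mathcal I_\Lambda(t)\le CN\min\big\{1,(J/\ln t)^{1/(d-1)}\big\}. \tag{4}$$

Given an energy function $E$ on $\mathbb Z^d$, we freeze the sites outside $\Lambda$ in a fixed state and use the Metropolis rates $\min\{1,e^{-\beta\Delta E}\}$. This defines a passive medium.

**Theorem 2.** *For every $d\ge2$ there are $K$, $\beta_0$, $c>0$ and one energy function on $\mathbb Z^d$, with bounded interactions and Metropolis rates of range $R=2$, such that for all $\beta\ge\beta_0$ and all $t\ge2$,*

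$$\liminf_{N\to\infty}\frac{\mathcal I_\Lambda(t)}{N}\ge\frac{c}{(\ln t)^{1/(d-1)}}. \tag{5}$$

**Theorem 3.** *For the same $K$ and $R$ there are $J_0,c,\rho_0>0$, depending only on $d$, such that the following holds for $J\ge J_0$. For each $t\ge2$, some passive medium obeying (1) satisfies*

$$\liminf_{N\to\infty}\frac{\mathcal I_\Lambda(t)}{N}\ge c\min\big\{1,(J/\ln t)^{1/(d-1)}\big\}. \tag{6}$$

*For each $0<\rho\le\rho_0$ and all large $N$, some passive medium and some encoding have, at some instant, $I(M;X_t)\ge\rho N$ and $\langle\dot S_{pr}\rangle\le N\exp(-cJ\rho^{-(d-1)})$.*

## 3. Energy cost of holding information.

In this section we prove Theorem 1. Constants $C$ depend only on $d,K,R$.

### *A Gibbs distribution hidden in arbitrary rates.*

Fix the time and put $A(s,s')=\ln(w_{s's}/w_{ss'})$, so that $|A|\le J$. For any distribution $P$ let $\psi=\sqrt P$. The inequality $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$ gives

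$$\sum_{s\sim s'}\big[\psi(s')-e^{A(s,s')/2}\psi(s)\big]^2\le e^J\dot S_{pr}(P). \tag{7}$$

Start with all synapses in state 1 and write the configuration $s$ site by site, in lexicographic order. Let $U_x(s)$ be the value of $A$ for the step at $x$, or zero if nothing changes there. Then $|U_x|\le J$, and $U_x$ depends only on sites within distance $R$ of $x$. Define $U=\sum_xU_x$ and $\mu\propto e^U$. This distribution depends only on the rates.

Let $s\sim s'$ differ at $x$. Join them by the following path: reset the sites within distance $2R$ of $x$ to state 1 in decreasing order, then write $s'$ on them in increasing order. A site $y$ within distance $R$ of $x$ contributes $U_y(s')-U_y(s)$ to the sum of $A$ along this path. For any other site the two steps cancel, and $U_y(s')=U_y(s)$. The sum is therefore $U(s')-U(s)$.

These paths have bounded length, and each jump belongs to a bounded number of them. Telescoping along them and using (7), we find for $h=\sqrt{P/\mu}$

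$$\sum_{s\sim s'}\mu(s')[h(s')-h(s)]^2=\sum_{s\sim s'}\big[\psi(s')-e^{[U(s')-U(s)]/2}\psi(s)\big]^2\le e^{CJ}\dot S_{pr}(P). \tag{8}$$

### *Cutting the lattice into boxes.*

Fix an integer $\ell\ge1$. Let $\Gamma$ consist of the sites having some coordinate in one of $2R$ consecutive residue classes modulo $\ell$. The classes can be chosen so that $|\Gamma|\le CN/\ell$. Given $s_\Gamma$, the distribution $\mu$ is a product over boxes of side at most $\ell$.

Each factor satisfies a logarithmic Sobolev inequality with constant $e^{CJ\ell^{d-1}}$ (Appendix A). By tensorization and (8),

$$\sum_{s_\Gamma}P(s_\Gamma)\,D_{KL}\big(P(\cdot|s_\Gamma)\,\|\,\mu(\cdot|s_\Gamma)\big)\le e^{CJ\ell^{d-1}}\dot S_{pr}(P).$$

Since $\mu$ does not depend on the message, the average of the left side over messages bounds $I(M;X_t\,|\,X_{t,\Gamma})$. The sites of $\Gamma$ carry at most $|\Gamma|\ln K$ nats. Hence

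$$I(M;X_t)\le CN/\ell+e^{CJ\ell^{d-1}}\langle\dot S_{pr}\rangle.$$

Taking $\ell=\lceil2C/\rho\rceil$ gives (3). The prefactor $\rho/2$ can be absorbed in the exponent because $\rho\le\ln K$.

In a passive medium with equilibrium distribution $\pi$, we have $\dot S_{pr}=-\frac{d}{dt}D_{KL}(P\|\pi)$ and $\ln(1/\pi(s))\le N(J+\ln K)$. So at some instant in $[0,t]$,

$$\langle\dot S_{pr}\rangle\le N(J+\ln K)/t. \tag{9}$$

The information at that instant is at least the information at time $t$. Combining (3) and (9), with $M=X_0$, gives (4). ∎

## 4. A medium with checks on every scale.

From now on $C$ and $c$ depend only on $d$. In particular they do not depend on the following parameters, which are chosen in this order:

- a small number $\theta>0$;
- a power of two $q$ such that $\eta=1/\ln q\le\theta^3$;
- large thresholds $\beta_0$ and $\ell_0$.

We assume $\beta\ge\beta_0$, and $\ell\ge\ell_0$ is a power of two. For a cube $B$, we write $B[a]$ for the cube of sites within distance $a$ of $B$.

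The medium is a system of homogeneous linear equations over the field $\mathbb F_q$. Every variable and every equation sits at a site, and an equation involves only variables within distance 1 of its site. We denote the left side of equation $\alpha$ by $f_\alpha(s)$. A nonzero value is a *defect*.

### *The data layer.*

Each site $x$ has one data variable $z_x$ and one data equation,

$$z_x+\sum_{i=1}^d g_{x,i}\,z_{x-\mathbf u_i}=0, \tag{10}$$

where the $\mathbf u_i$ are the unit vectors. The sites $x-\mathbf u_i$ are the *parents* of $x$. The coefficients $g_{x,i}\in\mathbb F_q$ are arbitrary for now and will later be random.

### *Checking wires.*

Let $Q\ge32$ be a large power of two depending only on $d$, and let $L_k=Q^k$. The *$k$-cubes* are the translates of $\{0,\dots,L_k-1\}^d$ by $L_k\mathbb Z^d$.

We introduce one *wire* for each $k\ge1$, each $k$-cube $B$, and each odd multiple $a$ of $2^k$ with $L_k<a<2L_k$. The wire follows a nearest-neighbor walk $x_0,\dots,x_n$ around a spanning tree of the outermost layer of $B[a]$. It has variables $y_1,\dots,y_n$ at $x_1,\dots,x_n$, and at $x_i$ it has the equation

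$$y_{i+1}+y_i+\tau_i=0,\qquad 0\le i\le n,\qquad y_0=y_{n+1}=0. \tag{11}$$

These variables and equations have *rank* $k$, and those of the data layer have rank $\infty$. The term $\tau_i$ is a linear form in the variables of rank greater than $k$ within distance 1 of $x_i$.

On a face of $B[a]$, either the constant coordinate is $-a$ modulo $L_k$, or that coordinate plus one is $a$ modulo $L_k$. The power of two dividing this number determines $k$, and then $a$ is determined too. So each site lies on at most $2d\cdot5^d$ wires. It carries at most $v$ variables and $v$ equations, where $v$ depends only on $d$ and not on $Q$.

For a $k$-cube $B$, consider only the variables and equations of rank greater than $k$. Let $\mathcal N_B$ be the space of defect vectors of their configurations supported in $B[3L_k]$.

**Lemma 1.** *For any $g$, one can choose the forms $\tau_i$ and a vector $\varphi$ for each wire so that the following holds for every $k$-cube $B$.*

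*(i) For each wire of $B$ and every configuration,*

$$\sum_{\alpha\in\text{wire}}f_\alpha=\sum_{\alpha\in B[a],\ \mathrm{rank}\,\alpha>k}\varphi_\alpha f_\alpha. \tag{12}$$

*(ii) Let $f$ be a vector with at most $2^k$ nonzero entries, all at equations of rank greater than $k$ in $B[L_k]$. If $\varphi\cdot f=0$ for every wire of $B$, then $f\in\mathcal N_B$.*

*Proof.* Suppose the wires of rank greater than $k$ are given. For each wire of $B$, choose $\varphi$ independently and uniformly among the vectors that annihilate $\mathcal N_B$, indexed by the higher-rank equations in $B[4L_k]$.

Regard the right side of (12) as a linear form in the variables. Take a variable inside $B[a]$ but not in its outermost layer. Every equation containing it sits in $B[a]$, so its coefficient vanishes by the choice of $\varphi$. The form therefore involves only variables within distance 1 of the wire, and we can write it as $\sum_i\tau_i$. Adding the equations (11) in characteristic two gives (i).

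If $f\notin\mathcal N_B$, each $\varphi\cdot f$ is uniform in $\mathbb F_q$. There are at most $(qv(3L_k)^d)^{2^k}$ vectors to consider, and $B$ has $L_k/2^{k+1}$ wires. For $Q$ large, depending only on $d$,

$$L_k/2^{k+1}>2^k\big[1+\log_2(v(3L_k)^d)\big]\quad\text{for all }k\ge1.$$

So (ii) holds with positive probability.

For any $k_0$ we may set $\tau_i=0$ at ranks above $k_0$ and then work downward. This meets all requirements up to rank $k_0$. Each requirement involves finitely many elements of a finite field, so by compactness all of them can be met at once. ∎

We will use two further facts about these equations. First, given the variables of higher rank, any defects prescribed on a wire that obey (12) are produced by a unique choice of its variables.

Second, a finitely supported configuration is determined by its defects. Indeed, a nonzero one has a defect at a nonzero data variable of least coordinate sum. If its data vanish, it has a defect next to the first nonzero variable of a nonzero wire of highest rank.

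### *The energy.*

We define

$$E(s)=\#\{\text{data defects}\}+\eta\,\#\{\text{wire defects}\}. \tag{13}$$

The wires are thus weakly coupled, so cutting them is cheap. Each site is padded to $v$ variables with dummy ones, which enter no equation and will be ignored. Then $K=q^v$. Variables outside $\Lambda$ are frozen at zero. The Metropolis rates have range 2 and satisfy (1) with $J=3^dv\beta$.

## 5. Thermal fluctuations of the medium.

Let $\mathrm{vol}(s)$ be the number of nonzero data variables of $s$. In this section we show that a fluctuation of large volume costs a free energy proportional to its surface.

### *Isolated defects can be removed.*

A finitely supported $s'\ne0$ is a *part* of $s$ if every defect of $s'$ is a defect of $s$ with the same value. In that case $E(s)=E(s')+E(s-s')$.

**Lemma 2.** *Let $B$ be a $k$-cube. Suppose that $s$ has between $1$ and $2^k$ defects in $B[L_k]$, none of rank $k$, and no other defects in $B[6L_k]$. Then these are exactly the defects of a part of $s$ supported in $B[9L_k]$.*

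*Proof.* Let $f$ be the vector of these defects. The wires of $B$ have no defects. By (12) and Lemma 1(ii), the entries of $f$ of rank greater than $k$ come from a configuration of the higher-rank variables supported in $B[3L_k]$.

We extend this configuration to the ranks $j=k,k-1,\dots,1$ in turn, prescribing the defects $f$. We need $f$ to obey (12) on each wire of rank $j$. If the cube enclosed by the wire misses $B[L_k]$, both sides vanish. Otherwise that cube lies in $B[6L_k]$. There $f$ equals the defect vector of $s$, which obeys (12).

The variables of a wire remain zero unless it meets $B[L_k]$ or comes within distance 1 of the previous support. So the support grows by at most $5L_j$ at rank $j$, and $3L_k+5\sum_{j\le k}L_j\le9L_k$. ∎

### *The remaining defects have little entropy.*

Let $D$ be a cube of side between $\ell$ and $3\ell$. Let $m$ be the largest integer with $(19L_m)^d\le\sqrt\ell$, so that $m\ge c\ln\ell$. For $1\le k\le m$, a *$k$-droplet* is a nonzero configuration supported in a cube $B[9L_k]\subset D$, where $B$ is a $k$-cube.

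For a set $S$ of sites, define

$$\Phi_j(S)=\sum_{k=0}^j\#\{k\text{-cubes meeting }S\},\qquad\Phi=\Phi_m.$$

In a cube of side $4\ell$,

$$\#\{S:\Phi(S)\le X\}\le e^{CX}. \tag{14}$$

To see this, note that at most $X/m$ of the $m$-cubes are occupied. They can be chosen in at most $(C\ell^d)^{X/m}\le e^{CX}$ ways. Then each occupied cube has at most $2^{Q^d}$ choices for its occupied subcubes.

Also, if $S$ lies in such a cube and on a bounded number of coordinate hyperplanes, then $\Phi(S)\le C\ell^{d-1}$.

**Lemma 3.** *Let $s$ be supported in $D$ and have $n$ defects, located on the set $S$. Let $0\le j\le m$, and suppose that no part of $s$ is a $k$-droplet with $k\le j$. Then*

$$\Phi_j(S)\le Cn+C\ell^{d-1}.$$

*The last term is absent if the support of $s$ is farther than $20L_m$ from the complement of $D$.*

*Proof.* Let $Y_k$ be the largest size of a subset of $S$ whose mutual distances exceed $20L_k$. At most $CY_k$ of the $k$-cubes meet $S$, and $Y_0\le n$.

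Take such a subset of size $Y_k$, with $1\le k\le j$. Let $x$ be one of its points and $B$ the $k$-cube containing $x$. By Lemma 2, at least one of the following holds:

- (a) $B[L_k]$ contains more than $2^k$ defects;
- (b) $B[L_k]$ contains a defect of rank $k$;
- (c) $B[9L_k]$ is not contained in $D$;
- (d) there is $x'\in S$ with $L_k<|x-x'|<7L_k$.

The cubes $B[L_k]$ of different points are disjoint. If $n_k$ counts the defects of rank $k$, the number of points of types (a), (b) or (c) is therefore at most

$$b_k=2^{-k}n+n_k+C(\ell/L_k)^{d-1}.$$

For each remaining point, add its partner $x'$ to the subset. All mutual distances still exceed $L_k\ge20L_{k-1}$. Thus $Y_{k-1}\ge2Y_k-b_k$. Summing over $k$ gives

$$\sum_{k=1}^jY_k\le Y_0+\sum_{k=1}^jb_k\le3n+C\ell^{d-1}.$$

Under the last hypothesis, case (c) does not occur. ∎

### *Random coefficients force many defects.*

The *shadow* $\mathrm{sh}(z)$ of a finitely supported data configuration is the largest size of the $d$ coordinate projections of its support. The Loomis–Whitney inequality [19] says that

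$$\mathrm{sh}(z)\ge\mathrm{vol}(z)^{1-1/d}. \tag{15}$$

The translates of $\{0,\dots,\ell-1\}^d$ by $\ell\mathbb Z^d$ are called *blocks*. A block $B$ is *good* if every data configuration $z$ supported in $B[\ell]$ satisfies

$$\mathrm{sh}(z)\le C_1\big[n_*(z)+\eta\,\Phi(S_z)+\eta\,\ell^{d-1}\big]. \tag{16}$$

Here $S_z$ is the set of sites of its data defects, and $n_*(z)$ counts those defects whose value is not 1. Goodness depends only on the coefficients $g$ in $B[\ell+1]$.

**Lemma 4.** *There is $C_1=C_1(d)$ such that, for independent uniform coefficients $g$, a block is good with probability at least $1-e^{-\ell^{d-1}}$.*

The proof is a contour argument, given in Appendix B.

### *Surface cost of a fluctuation.*

Let $\mu_D\propto e^{-\beta E}$ be the Gibbs distribution on configurations supported in $D$.

**Lemma 5.** *If $D\subset B[\ell]$ for a good block $B$, then for $\theta^2\le u\le1$,*

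$$\mu_D\big(\mathrm{vol}(s)\ge u\ell^d\big)\le\exp\big(-c\beta u^{1-1/d}\ell^{d-1}\big). \tag{17}$$

*Proof.* For $s'$ supported in $D$, the injection $s\mapsto s-s'$ gives

$$\mu_D(s'\text{ is a part of }s)\le e^{-\beta E(s')}. \tag{18}$$

Subtract from $s$, one after another, parts that are droplets, always choosing the smallest available $k$. The process ends with a *core*, no part of which is a droplet. The core and the removed droplets have disjoint sets of defects. So the sum of any of them is a part of $s$, or zero.

*Droplets.* Those that come within $20L_m$ of the complement of $D$ together cover at most $CL_m\ell^{d-1}\le\theta^2\ell^d/4$ sites. Call the others interior.

A removed interior $k$-droplet with $n$ defects has $\Phi_{k-1}\le Cn$ by Lemma 3. Hence $k\le Cn$, and its volume is at most $e^{Cn}$. By the counting used for (14), at most $\ell^d(Cq)^n$ such droplets are possible. Since $E\ge\eta n$, the sum over all possible removed interior droplets obeys

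$$\sum_{s'}\mathrm{vol}(s')\,e^{-\beta E(s')/2}\le\ell^d\sum_{n\ge1}\big(Cqe^{-\beta\eta/2}\big)^n\le\theta^2\ell^d/8.$$

Let $W$ be the sum of the volumes of the interior droplets removed from $s$, and put $\lambda=\beta\eta/(2\sqrt\ell)$. Every droplet has volume at most $\sqrt\ell$, so $\lambda\,\mathrm{vol}(s')\le\beta E(s')/2$. Expanding the product over removed droplets and applying (18) to each subfamily gives

$$\langle e^{\lambda W}\rangle\le\prod_{s'}\Big[1+\big(e^{\lambda\,\mathrm{vol}(s')}-1\big)e^{-\beta E(s')}\Big]\le e^{\lambda\theta^2\ell^d/8}.$$

Thus $W\ge\theta^2\ell^d/4$ has probability at most $\exp(-\beta\eta\theta^2\ell^{d-1/2}/16)\le e^{-\beta\ell^{d-1}}$.

*Core.* Outside that event, $\mathrm{vol}(s)\ge u\ell^d$ forces the core $s'$ to have volume at least $u\ell^d/2$. Lemma 3, (15) and (16) give

$$(u/2)^{1-1/d}\ell^{d-1}\le C\big[E(s')+\eta\ell^{d-1}\big].$$

Because $\eta\le\theta^3$ and $u\ge\theta^2$, this implies $E(s')\ge E_0:=cu^{1-1/d}\ell^{d-1}$.

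By Lemma 3 and (14), at most $e^{C\ell^{d-1}}(Cq)^n$ cores have $n$ defects. By (18), the probability of a core with energy at least $E_0$ is at most

$$e^{-\beta E_0/2}\,e^{C\ell^{d-1}}\sum_{n\ge1}\big(Cqe^{-\beta\eta/2}\big)^n\le e^{-\beta E_0/4}.$$

Adding the two probabilities proves (17). ∎

## 6. Memory storage in frozen defects.

The exponent $1-1/d$ in (17) is what makes storage possible. A fluctuation filling a fraction $\theta$ of a block costs about $\theta^{1-1/d}\ell^{d-1}$. We will store information in only about $\theta\ell^{d-1}$ defects per block, so removing them cannot pay for such a fluctuation.

### *Writing and reading.*

Put $\delta=C_2\theta$, with $C_2=C_2(d)$ fixed in Lemma 6. The hyperplanes $x_d\in\ell\mathbb Z$ are called *walls*. In each block contained in $\Lambda$, mark $r=\lceil\delta\ell^{d-1}\rceil$ sites of its wall.

The greedy Gilbert–Varshamov construction gives a binary code of length $r$, distance at least $r/4$, and size at least $e^{r/8}$. A message $\omega$ assigns a codeword $\omega_B$ to each such block.

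We define a reference configuration $s^\omega$ as follows.

1. Set the data to zero outside $\Lambda$. Inside $\Lambda$, solve (10) in order of increasing coordinate sum, taking the bits of $\omega$ as the values of $f_\alpha$ at the marked sites, and zero elsewhere. All data defects then lie on walls or on hyperplanes bordering $\Lambda$.
2. Wires of sufficiently high rank do not come near $\Lambda$. Set them to zero, which gives them no defects.
3. Treat the other ranks in decreasing order. If the right side of (12) vanishes, give the wire no defect. Otherwise its cube meets one of the above hyperplanes, and so does the wire. Give it a single defect there.
4. Restrict the result to $\Lambda$.

Away from the boundary of $\Lambda$, all defects of $s^\omega$ lie on walls.

We write a configuration as $s=s^\omega+e$. Let $\mathrm{vol}_B(e)$ count the nonzero data variables of $e$ in $B$. The block is *heavy* if $\mathrm{vol}_B(e)\ge\theta\ell^d/2$.

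**Lemma 6.** *Let $B$ be good, with $B[2\ell]\subset\Lambda$. If neither $s-s^\omega$ nor $s-s^{\omega'}$ has a heavy block in $B[\ell]$, then $\omega_B=\omega'_B$.*

*Proof.* The data of $s^\omega-s^{\omega'}$ have at most $3^d\theta\ell^d$ nonzero values in $B[\ell]$. For some $1\le j\le\ell$, the outermost layer of $B[j]$ contains at most $3^d\theta\ell^{d-1}$ of them. Let $z$ equal these data on $B[j]$ and zero elsewhere.

The cut creates at most $C\theta\ell^{d-1}$ defects. All other defects of $z$ lie on walls and have value 1. Together the defects lie on a bounded number of hyperplanes. So (16) gives $\mathrm{sh}(z)\le C\theta\ell^{d-1}$, with $C$ independent of $C_2$.

If $\omega_B\ne\omega'_B$, then $z$ has defects at $r/4$ or more marked sites of $B$. Each such site, or one of its parents, belongs to the support of $z$. A line in direction $\mathbf u_d$ accounts in this way for at most $d$ marked sites. Thus $\mathrm{sh}(z)\ge\delta\ell^{d-1}/(4d)$, which is a contradiction for $C_2$ large. ∎

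### *Stability of the stored pattern.*

For the message $\omega$ we start the medium in the distribution

$$\nu_\omega(s^\omega+e)\propto e^{-\beta[E(s^\omega+e)+V(e)]},\qquad V(e)=\frac{C_3}{\theta\ell}\sum_B\big(\mathrm{vol}_B(e)-\theta\ell^d\big)_+, \tag{19}$$

with $C_3=C_3(d)$ fixed below. The penalty $V$ is used only to prepare the initial state. It is not part of the dynamics.

**Lemma 7.** *Let $B$ be good, with $B[2\ell]\subset\Lambda$. For every $\omega$, the $\nu_\omega$-probability that $B$ is heavy is at most $e^{-\beta\theta\ell^{d-1}}$.*

*Proof.* Take a cube $D\subset B[\ell]$ of side at least $\ell$. Split $e=e_{in}+e_{out}$ according to $D$, and condition on $e_{out}$.

Let $b$ be the total weight, as in (13), of the equations that involve a variable in $D$ and are violated by $s^\omega+e_{out}$. Let $b'$ count the nonzero data variables of $e$ in $D[1]\setminus D$. Then

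$$b\le C(\delta+\eta)\ell^{d-1}+Cb',$$

$$-2b\le E(s^\omega+e)-E(s^\omega+e_{out})-E(e_{in})\le0.$$

The increment $\Delta V=V(e)-V(e_{out})$ is nonnegative. It is at most $C_3\theta\ell^{d-1}$ when $\mathrm{vol}(e_{in})<\theta^2\ell^d$, and by Lemma 5 this event has $\mu_D$-probability at least $1/2$. Therefore

$$\nu_\omega(e_{in}\,|\,e_{out})\le2\exp\big(2\beta b+\beta C_3\theta\ell^{d-1}-\beta\,\Delta V\big)\,\mu_D(e_{in}). \tag{20}$$

First let $D$ be one of the $3^d$ blocks in $B[\ell]$. We always have $b\le C\ell^{d-1}$. If $\mathrm{vol}_D(e)\ge2\theta\ell^d$, then $\Delta V\ge C_3\ell^{d-1}$. We choose $C_3$ so large that, by (20), this event has probability at most $e^{-\beta\ell^{d-1}}$.

Suppose next that none of these $3^d$ events occurs. Then for some $0\le j<\ell$ the cube $D=B[j]$ has $b'\le2\cdot3^d\theta\ell^{d-1}$, and hence $b\le C\theta\ell^{d-1}$. For fixed $j$ this condition depends only on $e_{out}$. If $B$ is heavy, then $\mathrm{vol}(e_{in})\ge\theta\ell^d/2$. By (17), (20) and a sum over $j$,

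$$\nu_\omega(B\text{ heavy})\le3^de^{-\beta\ell^{d-1}}+2\ell\exp\big[\beta\ell^{d-1}(C\theta-c\theta^{1-1/d})\big].$$

For $\theta$ small and $\ell$ large, this is at most $e^{-\beta\theta\ell^{d-1}}$. ∎

### *Memory lifetime.*

Let $1\le\gamma\le\beta\theta$ and

$$t=\exp\big[\gamma\ell^{d-1}/(2d+2)\big]. \tag{21}$$

Call a block $B$ *safe* if $B[2t^2]\subset\Lambda$ and every block meeting $B[t^2]$ is good.

Fix $\omega$. We compare the true process $X$ with the Metropolis process $\tilde X$ for the energy $E+V$. Both start from the same sample of $\nu_\omega$, so $\tilde X$ is stationary. Give each site a Poisson clock of rate $K$. At each ring, both processes use the same uniformly proposed state and the same random number for acceptance.

An update in a block that is not heavy leaves $V$ unchanged. A new disagreement can therefore arise only in a block that is heavy for $\tilde X$, or within distance 2 of an existing disagreement. So a disagreement in $B[\ell]$ at time $t$ requires a time-ordered chain of rings, with steps of length at most 2, that starts in a heavy block and ends in $B[\ell]$.

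Let $B$ be safe. We estimate three events.

- A chain starts inside $B[t^2]$. By Lemma 7 and stationarity, this has probability at most $CKt^{2d+1}e^{-\beta\theta\ell^{d-1}}\le CK/t$.
- A chain starts outside $B[t^2]$. It then has at least $n=\lfloor t^2/4\rfloor$ rings, which has probability at most $(3\ell)^d(5^dKt)^n/n!$.
- $\tilde X_t$ has a heavy block in $B[\ell]$. This has probability at most $3^de^{-\beta\theta\ell^{d-1}}$.

For $\ell\ge\ell_0$ these probabilities sum to less than $1/4$. Outside the three events, $X_t-s^\omega$ has no heavy block in $B[\ell]$. By Lemma 6, we then recover $\omega_B$ by choosing any message with that property.

Now take the codewords $M_B$ independent and uniform. Fano's inequality gives $I(M_B;X_t)\ge\frac34\cdot\frac r8-\ln2\ge\delta\ell^{d-1}/16$ for each safe block. By independence,

$$\mathcal I_\Lambda(t)\ge\sum_BI(M_B;X_t)\ge\frac{\delta\ell^{d-1}}{16}\,\#\{\text{safe blocks}\}. \tag{22}$$

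### *Proof of Theorem 2.*

Take all coefficients $g$ independent and uniform, and set $\gamma=1$. By Lemma 4, the probability that some block meeting $B[t^2]$ is not good is at most $Ct^{2d}e^{-\ell^{d-1}}=Ct^{-2}\le1/2$. By the ergodic theorem, almost surely the limiting fraction of safe blocks is at least $1/2$.

There are only countably many $\ell$, so one realization of $g$ works for all of them. Fix it, and choose the wires by Lemma 1. The resulting energy depends on neither $\ell$ nor $\beta$.

By (22), $\liminf_N\mathcal I_\Lambda(t)/N\ge\delta/(32\ell)$ at each of the times (21). For a general time, take the smallest power of two $\ell\ge\ell_0$ for which (21) exceeds it. Monotonicity of the capacity gives (5). ∎

### *Proof of Theorem 3.*

Put $\beta=J/(3^dv)$ and $\gamma=\beta\theta$. For a given $\ell$, take $g$ periodic with period $4\ell$ in each direction, and independent and uniform within one period. The coefficients in any $B[\ell+1]$ are then independent, so Lemma 4 applies.

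There are $4^d$ inequivalent blocks. With positive probability all are good, and we fix such a $g$. Every block far from the boundary is now safe. Choosing $\ell$ as before, (21) and (22) give (6).

Finally, for small $\rho$ choose $t$ so that the right side of (6) equals $2\rho$. Then $\ln t\ge cJ\rho^{-(d-1)}$. For large $N$, some encoding keeps at least $\rho N$ nats throughout $[0,t]$. At the instant supplied by (9),

$$\langle\dot S_{pr}\rangle\le N(J+\ln K)/t\le N\exp\big(-cJ\rho^{-(d-1)}\big),$$

after decreasing $c$ and $\rho_0$. ∎

## 7. Concluding remarks.

Holding information in a medium of the form (1) always produces entropy, but for $d\ge2$ the least cost is far from proportional to the information held. For the parameters of Theorem 3, the least entropy production rate per synapse is $\exp[-\Theta(J\rho^{-(d-1)})]$. Storing at a lower density can thus save an exponential amount of power. This concerns maintenance only, and says nothing about the cost of learning studied in [1,2].

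In the plane, the medium of Theorem 2 has $\ln t$ inversely proportional, up to constants, to the information per site that survives until time $t$. This has the form of the Adam–Gibbs relation for glasses [20]. Here it holds at a fixed temperature, with the capacity playing the role of a lifetime-dependent configurational entropy [21].

The optimal medium is designed. It has many states per site, it is not translation invariant, and its coefficients are found by a probabilistic argument. It marks the limit of local cooperativity, and we do not propose it as a model of real synapses.

We have not shown that one encoding can be optimal at all times. Nor have we shown that driving at the power (3) can preserve a memory indefinitely. These two questions, and the translation-invariant case, are left open.

## Appendix A.

Here we prove the logarithmic Sobolev inequality used in Section 3, by the standard method of canonical paths [12]. Let $\mu$ be the conditional distribution in one box with $n\le\ell^d$ sites, ordered lexicographically.

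For two configurations $s,s'$, let $\zeta_i$ agree with $s'$ on the first $i$ sites and with $s$ on the rest. Let $\bar\zeta_i$ be the opposite combination. At most $C\ell^{d-1}$ terms $U_x$ involve both groups of sites, so

$$\mu(s)\mu(s')\le e^{CJ\ell^{d-1}}\mu(\zeta_i)\mu(\bar\zeta_i).$$

The map $(s,s')\mapsto(\zeta_i,\bar\zeta_i)$ is a bijection. Applying the Cauchy–Schwarz inequality along $\zeta_0,\dots,\zeta_n$ gives

$$\mathrm{Var}_\mu(h)\le n\,e^{CJ\ell^{d-1}}\sum_{\zeta\sim\zeta'}\mu(\zeta)[h(\zeta)-h(\zeta')]^2.$$

On any finite probability space [22, Theorem A.1],

$$\big\langle h^2\ln(h^2/\langle h^2\rangle_\mu)\big\rangle_\mu\le\big[2+\ln(1/\min\mu)\big]\mathrm{Var}_\mu(h).$$

Since $\ln(1/\min\mu)\le CJn$, the resulting constant is at most $e^{CJ\ell^{d-1}}$.

## Appendix B.

Here we prove Lemma 4. Let $z\ne0$ be a finitely supported data configuration with defect vector $f$, supported on $S$.

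Split the support of $z$ into nearest-neighbor components. The *contour* of a component consists of the sites outside it that are adjacent to it and can be joined to infinity avoiding it. A contour is connected under steps of maximum-norm length 1 [23], and $z$ vanishes on it. Let $n$ be the sum of the sizes of all contours. We need three observations.

First, $\mathrm{sh}(z)\le n$. On each axis-parallel line meeting the support, the site after the last nonzero value belongs to a contour.

Second, at least $n/(2d)$ contour sites have a nonzero parent. To see this, fill the holes of a component. Each axis-parallel line leaves the filled set as often as it enters. So half of the edges from the component to its contour point in a positive direction. Over all components there are at least $n/2$ such edges, and at most $d$ of them end at any one site.

Third, each component contains a point of $S$, namely any of its sites of least coordinate sum. There are at most $C^j$ contours of size $j$ surrounding a given site. So, given $S$ and $n$, there are at most $2^{|S|}C^n$ choices for the contours together with the subset of their sites that have a nonzero parent.

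Now fix $f$. Solve (10) with defects $f$ in order of increasing coordinate sum, starting from zero and revealing the coefficients as they are needed. Any finitely supported $z$ with defect vector $f$ equals this solution. Given the earlier sites, the value at a site with a nonzero parent is uniform, so it vanishes with probability $1/q$.

For $q$ large, the probability that $f$ is the defect vector of a finitely supported $z$ with $\mathrm{sh}(z)\ge n_0$ is therefore at most

$$2^{|S|}\sum_{n\ge n_0}\big(Cq^{-1/(2d)}\big)^n\le2^{|S|+1}q^{-n_0/(4d)}.$$

By (14) and $|S|\le\Phi(S)$, at most $e^{CX}q^{j}$ vectors $f$ in $B[\ell+1]$ have $\Phi(S)=X$ and exactly $j$ nonzero entries different from 1. Here $j\le X$. For these vectors take

$$n_0=4d\big[j+\eta C'X+\eta\ell^{d-1}\big].$$

Since $q^\eta=e$, the total failure probability is at most

$$e^{-\ell^{d-1}}\sum_{X\ge1}(X+1)\,2^{X+1}e^{(C-C')X}\le e^{-\ell^{d-1}}$$

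for $C'=C'(d)$ large. This proves (16) with $C_1=4dC'$. ∎
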